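# When Distillation Slows the Student: Sharp Sample Thresholds in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized linear models, Xie, Schmidt, and Duchi (2026) prove that distillation makes stochastic gradient descent more efficient once the dataset is large enough. We determine how large it must be in the worst case. In every non-Gaussian family, we construct well-specified problems on which a maximum likelihood teacher with $p$ parameters slows down a one-parameter student, although the population teacher would remove all gradient noise. The slowdown persists up to a sample size of order $p$ in logistic regression and $p^2/\log^2p$ in Poisson regression, where it can be nearly linear in the sample size. Matching upper bounds show that these thresholds are exact up to constants. If every teacher covariate has leverage $O(p)$, the exact Poisson threshold becomes $p^{4/3}/\log^{2/3}p$. Gaussian linear regression is the only model in which the teacher's size cannot cause such a slowdown.

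## 1 INTRODUCTION

In knowledge distillation, a small student is fit to the predictions of a large teacher (Hinton et al., 2015). One explanation of its success is that these predictions are less noisy than the labels, so stochastic gradient descent (SGD) needs fewer steps. Xie et al. (2026) make this precise for generalized linear models (GLMs). When teacher and student share a dataset of size $n$, distillation leaves the student's solution unchanged. Their Theorem 3.4 adds that, for sufficiently large $n$, it reduces the asymptotic covariance of averaged SGD with high probability.

That theorem fixes the distribution and lets $n$ grow, so it does not say how $n$ must scale with the teacher's dimension $p$. One might expect no dependence on $p$ at all. An accurate teacher removes label noise, and a teacher that overfits completely returns the original labels, so neither does harm. Can a well-specified teacher between these extremes be worse than having no teacher?

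We show that it can, even when $n$ is far larger than $p$. Each nuisance parameter of a nonlinear GLM adds a small bias to the likelihood equations. These biases can share a sign, and the design can direct their sum at the few samples that matter most to the student. The size of the effect is given by an explicit function $\Psi(p)$ of the link, which grows between linearly and quadratically. Below, $\kappa$ bounds the leverage of the student's covariates. Our results are:

- **Lower bound.** In every non-Gaussian family, distillation can slow SGD until $n$ is of order $\kappa\Psi(p)$. If the labels are unbounded, so is the slowdown (Theorem 3.1).
- **Matching upper bound.** Beyond that sample size distillation helps, with no condition on the geometry of the teacher's covariates (Theorem 3.2).
- **The Gaussian exception.** Conditioning the labels on the teacher's sufficient statistic avoids the slowdown for every $p$. In linear regression, ordinary distillation does exactly this (Theorem 3.3).
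- **Balanced covariates.** If the teacher's leverage is $O(p)$, matching bounds hold with $\Psi(p^2/n)$ in place of $\Psi(p)$ (Theorem 4.1).

## 2 PRELIMINARIES

### 2.1 Distillation on a Finite Dataset

We use the model of Xie et al. (2026). The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. Given $x\in\mathbb R^p$, the label has density $\exp(\eta y-b(\eta))$, with $\eta=x^T\theta^*$, relative to a nondegenerate probability measure. We take $b$ to be finite on $\mathbb R$ and write $h=b'$ for the inverse link. The student sees the first $d<p$ coordinates $v$ of $x$.

Let $\hat\theta$ and $\hat\gamma$ be the maximum likelihood estimators of the teacher and student. Their predictions are $y_i'=h(x_i^T\hat\theta)$ and $q_i=h(v_i^T\hat\gamma)$. The teacher's score equation is $X^Ty'=X^Ty$, so both sets of labels give the student the same objective. The gradient covariances at $\hat\gamma$ differ:
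$$C_n=\frac1n\sum_i(y_i-q_i)^2v_iv_i^T,\qquad C_n'=\frac1n\sum_i(y_i'-q_i)^2v_iv_i^T.$$
Averaged SGD has asymptotic covariance $H_n^{-1}C_nH_n^{-1}$ under supervision and $H_n^{-1}C_n'H_n^{-1}$ under distillation, where $H_n$ is the common Hessian (Polyak and Juditsky, 1992; Xie et al., 2026). For links of superlinear growth, we understand the iterates to be projected onto a large ball. Our theorems concern only the two matrices.

**Definition 2.1.** The *slowdown* is $S_n=\inf\{s\ge0: C_n'\preceq sC_n\}$.

For $d=1$, distilled SGD needs asymptotically $S_n$ times as many steps as supervised SGD to reach the same accuracy.

#### 2.1.1 Related Work

Menon et al. (2021) and Dao et al. (2021) bound the student's risk in terms of the teacher's error. Safaryan et al. (2023) interpret distillation as partial variance reduction for SGD.

Morad et al. (2026) model the teacher as the true class probabilities plus centered noise, and observe that enough noise makes distillation worse than supervision. There the noise level is a free parameter. Here all teacher error comes from exact maximum likelihood in a correct model, and the question is how much error that procedure can create.

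Our construction builds on the incidental parameter bias of Neyman and Scott (1948). Portnoy (1988), Sur and Candès (2019), and Lin et al. (2024) study how growing dimension affects inference from maximum likelihood and related estimators. For arbitrary logistic designs with $p\ge3$, Chardon et al. (2026) show that the worst-case log-likelihood ratio has order $p\log(en/p)$. To match our lower bound, we remove this logarithm when the true natural parameters are bounded (Lemma A.3).

### 2.2 Assumptions and the Threshold Function

Fix $B>0$, and let $\gamma^*$ minimize the student's population loss.

**Assumption 2.2.** The matrix $\mathbb E[vv^T]$ is invertible, and almost surely
$$|x^T\theta^*|\le B,\qquad |v^T\gamma^*|\le B,\qquad v^T\mathbb E[vv^T]^{-1}v\le\kappa .$$
We write $\mathcal P(p,d,\kappa)$ for the class of such distributions.

**Definition 2.3.** For $t>0$, let $\Psi(t)=t\Lambda(t)$, where
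$$\Lambda(t)=\sup\Big\{\frac{h(s)-h(0)}{s}:\ 0<s\,(h(s)-h(0))\le t\Big\}.$$
Also let
$$\rho^*=\sup_{|\eta|\le B,\ \eta'\in\mathbb R}\frac{(h(\eta')-h(\eta))^2}{h'(\eta)}.$$

Informally, $\Psi(t)$ is the largest squared error in the means that is compatible with total Kullback–Leibler divergence $t$.

The family is Gaussian exactly when $h$ is affine. Otherwise, analyticity gives $\eta_0\in[-B,B]$ with $h''(\eta_0)\ne0$. At $\eta_0$ the label is skewed, so $|y-h(\eta_0)|$ is not constant, and its essential supremum exceeds the standard deviation. Hence $\rho^*>1$. For unbounded labels, $\rho^*=\infty$.

#### 2.2.1 Notation

Fix a failure probability $\delta\in(0,1)$. The positive constants $c$ and $K$ depend only on the family, $B$, and $\delta$, and may change between lines. We write $\eta_i=x_i^T\theta^*$, $\mu_i=h(\eta_i)$, and $\varepsilon_i=y_i-\mu_i$ for the $i$th sample. The minimum and maximum of $h'$ on $[-B-1,B+1]$ are $\underline V$ and $\overline V$. The population gradient covariances are
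$$C_*=\mathbb E[(y-h(v^T\gamma^*))^2vv^T],\qquad C_*'=\mathbb E[(h(x^T\theta^*)-h(v^T\gamma^*))^2vv^T].$$

## 3 ARBITRARY TEACHER COVARIATES

This section finds the sample threshold over all of $\mathcal P(p,d,\kappa)$. Proofs appear in Appendices A and B.

### 3.1 Lower Bound

**Theorem 3.1 (A well-specified teacher can slow the student).** *Suppose the family is not Gaussian, and fix $\rho<\rho^*$. There are constants $c,K$, depending also on $\rho$, with the following property. Whenever $\kappa\ge2$ and*
$$K\max\{p,\kappa\}\le n\le c\,\kappa\Psi(p),$$
*there is a distribution in $\mathcal P(p,1,\kappa)$ with $C_*'=0$ such that, with probability at least $1-\delta$, both estimators exist and are unique, and*
$$S_n\ge\rho.$$
*If also $n\ge\kappa p$, then $S_n\ge c\,\kappa\Psi(p)/n$ on the same event.*

The condition $C_*'=0$ says that the population teacher would eliminate gradient noise entirely. The fitted teacher is also accurate in the usual sense, since its average in-sample divergence from the truth is $O(p/n)$ by Lemma A.3.

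The mechanism is easiest to see in Poisson regression. Take about $p$ pairs of small groups, with fitted log-means $w\pm\alpha_j$ and true log-means zero. Each $\alpha_j$ fits noise. Because $e^{\alpha_j}+e^{-\alpha_j}>2$, the pairs on average push the shared parameter $w$ downward, with a total score of order $p$.

Now add a few target samples whose fitted log-mean is about $-Lw$, with $L$ of order $\log p$. They can balance that score only through residuals of order $p/\log p$. These residuals contribute $p^2/(n\log^2p)$ to $C_n'$.

Mixing in the true labels does not remove a large slowdown. With weight $\xi$ on the teacher, the triangle inequality shows that the square root of the slowdown is at least $\xi\sqrt{S_n}-(1-\xi)$.

### 3.2 Upper Bound

**Theorem 3.2 (The threshold is sufficient).** *Consider any family and any distribution in $\mathcal P(p,d,\kappa)$, with $n\ge K\kappa d$. With probability at least $1-\delta$, the estimator $\hat\gamma$ exists and, if $\hat\theta$ exists,*
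$$S_n\le1-c+K\,\frac{\kappa\Psi(p)}{n}.$$

Since $\Psi(p)\ge h'(0)d$, distillation strictly helps once $n\ge K\kappa\Psi(p)$. Theorem 3.1 shows that this order cannot be reduced. For $d=1$ and $n\ge\kappa p$ in the range of that theorem, the two results also identify the worst-case slowdown as $\Theta(\kappa\Psi(p)/n)$.

### 3.3 The Gaussian Exception

Let $\tilde y=\mathbb E[y\mid X,X^Ty]$ be the Rao–Blackwellized label vector (Blackwell, 1947). By sufficiency, it does not depend on $\theta^*$. It also satisfies $X^T\tilde y=X^Ty$, so it preserves the student's objective.

**Theorem 3.3.** *Consider any family and any distribution in $\mathcal P(p,d,\kappa)$, with $n\ge K\kappa d$. For every $p$, with probability at least $1-\delta$, the labels $\tilde y$ have slowdown at most $1+K\sqrt{\kappa d/n}$. In the Gaussian family, $\tilde y=y'$.*

Together with Theorem 3.1, this characterizes linear regression. The guarantee that $S_n\le1+o(1)$ in probability whenever $n/(\kappa d)\to\infty$, uniformly over teachers, holds **if and only if the family is Gaussian**. In other families the harm comes from the difference between the plug-in prediction and the conditional mean.

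## 4 BALANCED TEACHER COVARIATES

The construction above uses features that appear in only a constant number of samples. To exclude these, call a distribution *balanced* if $x^T\mathbb E[xx^T]^{-1}x\le32p$ almost surely. This quadratic form has mean $p$, so the condition is as strong as possible up to the constant. Proofs appear in Appendix C.

**Theorem 4.1.**

*(i) Suppose the family is not Gaussian, $\kappa\ge2$, and $\max\{K,\kappa\}\,p\le n\le c\,\kappa\Psi(p^2/n)$. There is a balanced distribution in $\mathcal P(p,1,\kappa)$ with $C_*'=0$ such that, with probability at least $1-\delta$, both estimators exist and*
$$S_n\ge c\,\frac{\kappa\Psi(p^2/n)}{n}.$$

*(ii) Consider any family and any balanced distribution in $\mathcal P(p,d,\kappa)$, with $n\ge K\max\{\kappa d,p\log p\}$. With probability at least $1-\delta$, if $\hat\theta$ exists,*
$$S_n\le1-c+K\,\frac{\kappa\,(p+\Psi(p^2/n))}{n}.$$

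Under balance, the teacher's first-order error is spread evenly over the samples. Only the second-order error can concentrate, and its total divergence is $O(p^2/n)$.

## 5 EXAMPLES

**Logistic regression.** Here $\Psi(t)=t/4$ and $\rho^*=e^B$. Once $\kappa$ exceeds a constant, the threshold is $n\asymp\kappa p$, and below it any slowdown less than $e^B$ can occur. For fixed $\kappa$, our examples have $|v|\le1$ and $\mathbb E[\operatorname{Var}(y\mid x)v^2]\ge\underline V/\kappa$. So the sample size in Theorem 3.4 of Xie et al. (2026) cannot be bounded using the student's regularity constants alone.

**Poisson regression.** Here $\Psi(t)\asymp t^2/\log^2t$ for large $t$. For fixed $\kappa\ge2$, the threshold is $p^2/\log^2p$ in general and $p^{4/3}/\log^{2/3}p$ under balance. When $n$ is a large constant multiple of $p$, a balanced design gives a slowdown of order $n/\log^2n$.

**Intermediate tails.** For a base density proportional to $e^{-|y|^a}$ with $1<a<2$, Laplace's method gives $|h(s)|\asymp|s|^{1/(a-1)}$ for large $|s|$. For fixed $\kappa\ge2$, the threshold is $p^{2/a}$ in general and $p^{4/(a+2)}$ under balance. Thus every exponent strictly between one and two occurs.

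## 6 CONCLUSION

The finite-dataset benefit of distillation has worst-case sample threshold $\kappa\Psi(p)$ in every non-Gaussian family considered here. Below this threshold, an exactly fitted and correctly specified teacher can make SGD slower than it is on the raw labels.

These are worst-case statements about asymptotic covariance. They do not describe typical designs or the early iterations of SGD, and we have not treated regularized teachers or families with a restricted natural parameter. The labels of Theorem 3.3 may also be expensive to compute. We do not know whether an efficient relabeling that retains the benefit of distillation has the same guarantee.

# Appendix

## A Auxiliary lemmas

Each proof intersects a bounded number of events. We call an event *likely* if its failure probability can be made any fixed fraction of $\delta$ by adjusting constants. Labels with natural parameter in $[-B,B]$ have uniformly bounded exponential moments.

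The divergence between two members of the family is
$$\mathrm{KL}(\eta'\|\eta)=(\eta'-\eta)h(\eta')-b(\eta')+b(\eta)=\int_\eta^{\eta'}(s-\eta)h'(s)\,ds.$$

### A.1 From divergence to squared error

**Lemma A.1.** *(a) The function $\Lambda$ is finite and nondecreasing, $\Lambda\ge h'(0)$, and $\Lambda(at)\le a\Lambda(t)$ for $a\ge1$. In particular, $\Psi(t)\le Kt^2$ for $t\ge1$.*

*(b) If $|u_i|\le B+1$, $t\ge1$, and $\sum_i\mathrm{KL}(u_i'\|u_i)\le t$, then $\sum_i(h(u_i')-h(u_i))^2\le K\Psi(t)$.*

*Proof.* (a) The feasible set in Definition 2.3 is bounded, grows with $t$, and contains all small $s\neq0$. This gives the first three claims. If $s$ is feasible for $at$, choose $s'$ with $h(s')-h(0)=(h(s)-h(0))/a$. Then $|s'|\le|s|$, so $s'$ is feasible for $t$, and its secant slope is at least $1/a$ times that of $s$.

(b) Fix one pair $u\ne u'$, and let $h(s)$ be the midpoint of $h(u)$ and $h(u')$. Integrating only from $s$ to $u'$ gives
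$$(s-u)(h(s)-h(u))\le\mathrm{KL}(u'\|u)\le t.$$
Therefore
$$(h(u')-h(u))^2\le4\,\frac{h(s)-h(u)}{s-u}\,\mathrm{KL}(u'\|u).$$
If $|s|\le2B+2$, the fraction is at most $K$, and hence at most $K\Lambda(t)$. Otherwise $|s-u|\asymp|s|$ and $|h(s)-h(u)|\asymp|h(s)-h(0)|$, because these quantities are bounded below and each pair differs by a bounded amount. The fraction is then at most $K\Lambda(Kt)\le K\Lambda(t)$. Summing over $i$ proves the claim. ∎

### A.2 The student

The slowdown is invariant under invertible linear maps of $v$. In the upper bounds we therefore normalize $\mathbb E[vv^T]=I$, so that $\|v\|^2\le\kappa$. Put $r=\sqrt{\kappa d/n}$ and $q_i^*=h(v_i^T\gamma^*)$. For $z\in\mathbb R^n$ and a unit vector $a\in\mathbb R^d$, define
$$Q(z)=\frac1n\sum_iz_i^2v_iv_i^T,\qquad \|z\|_a=(a^TQ(z)a)^{1/2}.$$
The latter is a seminorm in $z$. Conditioning on $x$ gives $C_*=C_*'+\mathbb E[h'(x^T\theta^*)vv^T]$, and hence
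$$\underline VI\preceq C_*\preceq KI,\qquad C_*'\preceq(1-c)C_*.\tag{1}$$

**Lemma A.2.** *We have $\mathbb E\|Q(y-q^*)-C_*\|_F^2\le Kr^2$. If $r\le c$, it is likely that $\hat\gamma$ exists and is unique, and that for all unit $a$,*
$$\|q-q^*\|_\infty+\|q-q^*\|_a\le Kr,\qquad\|Q(\mu-q^*)-C_*'\|\le Kr,$$
$$(1-Kr)C_*\preceq C_n\preceq(1+Kr)C_*.$$

*Proof.* Since $\mathbb E\|v\|^4\le\kappa d$, each of $Q(\mathbf 1)$, $Q(y-q^*)$, and $Q(\mu-q^*)$ has mean squared Frobenius deviation at most $Kr^2$. The empirical gradient at $\gamma^*$ is centered, with mean squared norm at most $Kd/n$. So it is likely that the three deviations are at most $Kr$ and the gradient norm is at most $Kr/\sqrt\kappa$.

On the ball $\|\gamma-\gamma^*\|\le\kappa^{-1/2}$, the Hessian is at least $\underline VQ(\mathbf1)\succeq\underline VI/2$. For small $r$, convexity gives a unique minimizer within distance $Kr/\sqrt\kappa$ of $\gamma^*$. This bounds $q-q^*$. The bounds on $C_n=Q(y-q)$ follow from the triangle inequality and (1). ∎

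### A.3 The teacher

**Lemma A.3.** *Fix any covariates with $|\eta_i|\le B$. For $T_0\ge Kp$, the probability that $\hat\theta$ exists and*
$$T:=\sum_i\mathrm{KL}(x_i^T\hat\theta\,\|\,\eta_i)\ge T_0$$
*is at most $Ke^{-cT_0}$. Consequently, it is likely that $\|y'-\mu\|^2\le K\Psi(p)$ if $\hat\theta$ exists.*

The proof combines sampling in the style of Clarkson and Shor (1989), a leverage estimate from Cohen et al. (2015), and the Gaussian shift used in the dual Sudakov inequality (Ledoux and Talagrand, 1991).

*Proof.* The consequence follows from Lemma A.1. Let $W$ be the column space of $X$, and define
$$f_i(s)=y_is-b(\eta_i+s)+b(\eta_i),\qquad f(z)=\sum_if_i(z_i).$$
Each $f_i$ is concave, and $\mathbb Ee^{f_i(s)}=1$. For $\hat z=X(\hat\theta-\theta^*)$, the score equation gives
$$f(\hat z)=T\ge\frac{\underline V}{2}\sum_i\min\{\hat z_i^2,1\}.$$
Set $\beta=\min\{1,\underline V/4\}$, and let
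$$E_t=\Big\{\exists z\in W:\ \sum_i\min\{z_i^2,1\}\le t,\ f(z)\ge\beta t\Big\}.$$
The event $T\in[T_0,2T_0]$ implies $E_{4T_0/\underline V}$. By a dyadic sum, it suffices to prove $\Pr(E_t)\le4e^{-ct}$ for $t\ge Kp$.

**Step 1: sampling rows.** For $R\subseteq[n]$, let
$$\ell_i(R)=\sup\{z_i^2:z\in W,\ \|z_R\|\le1\}\in[0,\infty].$$
Call $R$ *regular* if $\sum_i\min\{\ell_i(R),1\}\le2t$. For $i\in R$ these are ordinary leverage scores, so $\sum_{i\in R}\ell_i(R)\le p$. For $i\notin R$ we have $\ell_i(R\cup\{i\})=\ell_i(R)/(1+\ell_i(R))$. In both cases, $\min\{\ell_i(R),1\}\le2\ell_i(R\cup\{i\})$.

Include each row in $R$ independently with probability $\pi\le1/2$, a constant chosen later. Fix $z\in W$ with $\sum_i\min\{z_i^2,1\}\le t$, and let $O=\{i:|z_i|>1\}$. Since $|O|\le t$, the sample avoids $O$ with probability at least $e^{-2\pi t}$. Conditionally on avoiding it, $\mathbb E\|z_R\|^2\le\pi t$ and
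$$\mathbb E\sum_{i\notin O}\min\{\ell_i(R),1\}\le\frac2\pi\,\mathbb E\sum_{i\in R}\ell_i(R)\le\frac{2p}\pi.$$
For $t\ge8p/\pi$, two applications of Markov's inequality give
$$\Pr{}_R\big(R\text{ is regular},\ \|z_R\|^2\le4\pi t\big)\ge\tfrac12e^{-2\pi t}.\tag{2}$$

For the next two steps, fix a regular $R$ and put $U=\{i:\ell_i(R)>1\}$. Then $|U|\le2t$.

**Step 2: rows in $U$.** We first find a constant $\lambda>0$ and a partition of $\mathbb R$ into a constant number of intervals $I$ such that
$$\mathbb E\sup_{s\in I}e^{\lambda f_i(s)}\le e^{\lambda\beta/16}\quad\text{for all }i.\tag{3}$$

Let $Y_i=\sup_sf_i(s)\ge0$. Each event $\{f_i(s)>u\}$ is a half-line in $y_i$ of probability at most $e^{-u}$, and half-lines with the same direction are nested. Thus $\Pr(Y_i>u)\le2e^{-u}$, and $\mathbb Ee^{\lambda Y_i}\le1+4\lambda$ for $\lambda\le1/2$.

The events $\varepsilon_i\le0$ and $\varepsilon_i\ge0$ each have probability at least $(\mathbb E|\varepsilon_i|)^2/(4\mathbb E\varepsilon_i^2)\ge\pi_0$, for a constant $\pi_0>0$. Take $\lambda=\pi_0/8$. On $\{\varepsilon_i\le0\}$, we have $f_i(s)\le-\underline V(s-1)$ for $s\ge1$. For a large constant $s_1$, this gives
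$$\mathbb E\sup_{s\ge s_1}e^{\lambda f_i(s)}\le1+4\lambda-\pi_0/2=1.$$
The left ray is treated in the same way. On an interval in $[-s_1,s_1]$ of length $\tau$, the function $f_i$ varies by at most $\tau(|y_i|+K)$. Cauchy–Schwarz and $\mathbb Ee^{2\lambda f_i(s)}\le1$ then give (3) for a small constant $\tau$.

The interval endpoints, for all $i\in U$, define at most $Kt$ affine hyperplanes in $W$. These cut $W$ into at most $(Kt/p)^p$ faces, which is at most $e^{\lambda\beta t/8}$ for $t\ge Kp$. Applying (3) and independence on each face, and then Markov's inequality, gives
$$\Pr\Big(\sup_{z\in W}\sum_{i\in U}f_i(z_i)\ge\beta t/2\Big)\le e^{-\lambda\beta t/4}.\tag{4}$$

**Step 3: rows outside $U$.** Let $W_R=\{z_R:z\in W\}$. For $i\notin U$, we can write $z_i=\langle a_i,z_R\rangle$ with $a_i\in W_R$ and $\|a_i\|^2=\ell_i(R)\le1$. Moreover, $\sum_{i\notin U}\|a_i\|^2\le2t$. Define
$$F(w)=\sum_{i\notin U}f_i(\langle a_i,w\rangle),\qquad Z=\mathbb E_ge^{F(g/2)},$$
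where $g\sim\mathcal N(0,\alpha I)$ on $W_R$ and $\alpha=\beta/(64(1+\overline V))$. The expectation of $Z$ over the labels is one.

Fix $w\in W_R$, and shift $g$ by $w$. Concavity gives
$$Z\ge e^{F(w)/2-\|w\|^2/(2\alpha)}\ \mathbb E_g\,e^{F(g)/2-\langle w,g\rangle/\alpha}.$$
Write $g_i=\langle a_i,g\rangle$. When all $|g_i|\le1$, we have $F(g)\ge\sum_i(\varepsilon_ig_i-\overline Vg_i^2/2)$. Averaging over $g$ and $-g$ turns the linear terms into a factor $\cosh(\cdot)\ge1$. So the last expectation is at least $\mathbb E\prod_i\psi(|g_i|)$, where
$$\psi(s)=\mathbf1\{s\le1\}e^{-\overline Vs^2/4}\ge1-(1+\overline V)s^2.$$

For a centered Gaussian vector, Šidák's (1967) inequality states that $\Pr(|g_i|\le s_i\ \forall i)\ge\prod_i\Pr(|g_i|\le s_i)$. Integrating it over the level sets of $\psi$ gives
$$\mathbb E\prod_i\psi(|g_i|)\ge\prod_i\big(1-(1+\overline V)\alpha\|a_i\|^2\big)\ge e^{-\beta t/16}.$$
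Suppose $\pi\le\alpha\beta/32$. If $\|w\|^2\le4\pi t$ and $F(w)\ge\beta t/2$, these bounds yield $Z\ge e^{\beta t/8}$. Hence
$$\Pr\Big(\sup_{\|w\|^2\le4\pi t}F(w)\ge\beta t/2\Big)\le e^{-\beta t/8}.\tag{5}$$

**Step 4: averaging over $R$.** If $z$ witnesses $E_t$ and $R$ satisfies the event in (2), then the event in (4) or (5) occurs. By Fubini's theorem,
$$\tfrac12e^{-2\pi t}\Pr(E_t)\le e^{-\lambda\beta t/4}+e^{-\beta t/8}.$$
Taking $\pi=\min\{\alpha\beta/32,\lambda\beta/16\}$ completes the proof. ∎

## B Deferred proofs for Section 3

### B.1 The construction

Reflecting the labels if necessary, fix $\eta_0\in[-B,B]$ with $h''(\eta_0)>0$. Reflection changes neither $\Psi$ nor $\rho^*$.

The parameters of the construction are $\bar\eta\in[-B,B]$, a sign $\omega$, a shift $s_0\ge1$, and positive reals $k,N$. Define
$$J=p-3,\qquad m=n/\kappa,\qquad\zeta=\sqrt{2/\kappa},\qquad\Delta=|h(\bar\eta+\omega s_0)-h(\bar\eta)|\ge\underline V,$$
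$$A=\max\Big\{1,\frac{12k\Delta}{\underline Vm}\Big\},\qquad L=\frac{2N(s_0+A)}{c_*}.$$
The constant $c_*$ comes from Lemma B.1, whose statement does not involve $L$.

Let $\theta^*=(\bar\eta,\eta_0,0,0)\in\mathbb R^3\times\mathbb R^J$. Draw $x$ from the following table, where $z$ is uniform on the unit sphere of $\mathbb R^J$.

| Type | Covariate $x$ | Probability |
|---|---|---|
| target | $(1,0,\omega,0)$ | $k/n$ |
| ballast | $(\zeta,0,0,0)$ | $1/2$ |
| control | $(0,1,0,0)$ | $NJ/n$ |
| pair $(j,\pm)$, $j\le J$ | $(0,1,-1/L,\pm e_j)$ | $N/(2n)$ each |
| anchor | $(0,0,0,n^{-3}z)$ | the remainder |

The pairs generate the bias and the targets absorb it. Ballast and control samples hold the first two coefficients in place. The anchors serve only to make $\hat\theta$ exist.

The student sees the first coordinate, which satisfies $|v|\le1$ and $\mathbb Ev^2\ge1/\kappa$. Whenever $v\ne0$, we have $x^T\theta^*=v\bar\eta$. Thus $\gamma^*=\bar\eta$, $C_*'=0$, and the distribution belongs to $\mathcal P(p,1,\kappa)$.

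**Lemma B.1 (The pairs push in one direction).** *There are constants $c_*,K$ such that, if $N\ge K$ and $J\ge KN$, the following is likely. For all $w>-c_*/N$ and $\alpha\in\mathbb R^J$, the residual sums*
$$R_{j\pm}=\sum_{i\text{ of type }(j,\pm)}\big(h(\eta_0+w\pm\alpha_j)-y_i\big)$$
*satisfy $\sum_j\max\{R_{j+},R_{j-}\}\ge c_*J$.*

*Proof.* Let $g(s)=h(\eta_0+s)-h(\eta_0)$ and $\phi=g^{-1}$. Since $\phi''(0)<0$, there are constants $D_0>0$ and $\ell\ge1$ such that
$$1/\ell\le\phi'\le\ell,\qquad\phi''\le-1/\ell\qquad\text{on }[-2D_0,2D_0].$$
Let $\lambda$ be a small constant chosen below, and put $c_*=\lambda/(4\ell)$.

For one pair, let $n_\pm$ be the two sample counts and $E_\pm$ the two sums of $\varepsilon_i$. Define
$$D=\frac{E_+-E_-}{n_++n_-},\qquad M=-\frac{n_-E_++n_+E_-}{n_++n_-},\qquad G=\sum_{i\text{ in the pair}}(1+|\varepsilon_i|),$$
with all three equal to zero for an empty pair. Then
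$$R_\pm=n_\pm g(w\pm\alpha_j)-E_\pm,\qquad E_\pm+M=\pm n_\pm D,\qquad|M|\le G.$$
Call the pair *good* if $N/4\le n_\pm\le N$ and $|D|\le D_0$. Call it *active* if it is good and $ND^2\ge16\ell^2\lambda$.

Consider a good pair and a number $|u|\le\lambda$. If $\max R_\pm\le M+u$, then $g(w\pm\alpha_j)\le\pm D+u/n_\pm$. For large $N$ the right sides lie in $[-2D_0,2D_0]$. Applying $\phi$ and adding gives
$$2w\le\Phi(u):=\phi(D+u/n_+)+\phi(-D+u/n_-).$$
Taylor's theorem gives $\Phi(0)\le-D^2/\ell$. Therefore
$$\Phi(-\lambda/4)\le-\frac{\lambda}{2\ell N}=-\frac{2c_*}N,$$
and, if the pair is active,
$$\Phi(\lambda)\le-\frac{16\ell\lambda}N+\frac{8\ell\lambda}N\le-\frac{2c_*}N.$$
Since $w>-c_*/N$, we conclude that $\max R_\pm>M-\lambda/4$ for good pairs and $\max R_\pm>M+\lambda$ for active pairs.

For any pair, one of $w\pm\alpha_j$ exceeds $-c_*/N$, and $g(-c_*/N)\ge-1$ for large $N$. Hence $\max R_\pm\ge-G\ge M-2G$.

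It remains to count the pairs of each kind. By the Chernoff and Bernstein inequalities, a pair fails to be good with probability at most $Ke^{-cN}$. Conditioning on the counts and applying the Berry–Esseen theorem, it fails to be active with probability at most $K(\sqrt\lambda+N^{-1/2})$. Choose $\lambda$ small and $N$ large. Markov's inequality then makes it likely that at least half of the pairs are active.

Given the covariates, the $M_j$ are independent and centered, and $\mathbb E\sum_jM_j^2\le\overline VNJ$. By Cauchy–Schwarz, $\mathbb E[G\,\mathbf1\{\text{not good}\}]\le KNe^{-cN}$. So it is likely that, for all admissible $w$ and $\alpha$,
$$\sum_j\max R_{j\pm}\ge\frac{\lambda J}2-\frac{\lambda J}8-K\sqrt{NJ}-KJNe^{-cN}.$$
For large $N$ and $J/N$, this is at least $\lambda J/4\ge c_*J$. ∎

**Lemma B.2 (The targets absorb the bias).** *There are constants $c_0,K_0$ such that, if*
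$$\min\{k,m,N\}\ge K_0,\quad k\le\frac n8,\quad Np\le\frac n{16},\quad 2A^2\le\kappa,\quad k\Delta(s_0+A)\le\frac{c_0p}N,\tag{6}$$
*then with probability at least $1-\delta$ both estimators exist and are unique, and*
$$S_n\ge\Big(1-\frac{K}{\sqrt{\min\{k,m\}}}\Big)\frac{k\Delta^2}{kh'(\bar\eta)+m\overline V}.\tag{7}$$

*Proof.* Condition (6) makes $J/N$ large and gives the anchors probability at least $1/4$. The conclusions of Lemmas A.2, A.3, and B.1 are therefore likely. It is also likely that:

- there are at least $n/8$ anchors, and $\sum_i|\varepsilon_i|\le Kn$;
- each of the target, ballast, and control groups contains two distinct labels;
- in each of those groups, with expected size $n_0$, the size is $n_0\pm K\sqrt{n_0}$ and $|\sum\varepsilon_i|\le K\sqrt{n_0}$.

We work on these events.

**Existence.** The loss $b(s)-y_is$ has asymptotic slope $\sup h-y_i\ge0$ as $s\to\infty$ and $y_i-\inf h\ge0$ as $s\to-\infty$. If the teacher's objective is not coercive, all these slopes must vanish along some nonzero direction. The three groups with distinct labels force that direction to have the form $(0,0,0,\alpha)$. The anchors then require $z_i^T\alpha\le0$ when $y_i\le h(0)$, and $z_i^T\alpha\ge0$ otherwise.

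Anchor labels are independent of the $z_i$, so the correspondingly signed vectors are i.i.d. uniform. By Wendel (1962), $M$ such vectors lie in a common closed hemisphere with probability $2^{1-M}\sum_{j<J}\binom{M-1}j$. This is small, since $M\ge n/8\ge4J$. So the objective is likely coercive. It then has a full-rank design and a unique minimizer.

**Score equations.** Write $\hat\theta=\theta^*+(\omega a,u,s,\alpha)$. The fitted natural parameter is $\bar\eta+\omega(a+s)$ on targets. On pairs it is $\eta_0+w\pm\alpha_j$, where $w=u-s/L$.

Let $R_T,R_B,R_C,R_P$ be the sums of $y_i'-y_i$ over the target, ballast, control, and pair samples. The first three score equations are
$$R_T+\zeta R_B=0,\qquad R_C+R_P=0,\qquad R_P=L\omega R_T.\tag{8}$$
By Lemmas A.1 and A.3, $\sum_i|y_i'-y_i|\le Kn^{3/2}$. The remaining score equations therefore give
$$\sum_j|R_{j+}-R_{j-}|\le Jn^{-3}\cdot Kn^{3/2}\le1.\tag{9}$$

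**The target shift exceeds $s_0$.** Suppose instead that $a+s\le s_0$. Then
$$\omega R_T\le2k\Delta+K\sqrt k\le3k\Delta.$$
If $a\le-A$, then, because $\zeta A\le1$,
$$\omega\zeta R_B\le-\tfrac n4\underline V\zeta^2A+K\zeta\sqrt n<-\tfrac14\underline VmA\le-3k\Delta.$$
This contradicts the first equation in (8). Hence $a>-A$, so $s\le s_0+A$ and $s/L\le c_*/(2N)$.

By (6) and (8), a sufficiently small $c_0$ ensures
$$-R_C=R_P\le3Lk\Delta\le\frac{6c_0p}{c_*}\le\frac{\min\{1,\underline V\}\,c_*J}{16}.\tag{10}$$
If $u\le-c_*/(2N)$, then
$$R_C\le-\underline Vc_*J/4+K\sqrt{NJ}\le-\underline Vc_*J/8,$$
which contradicts (10). It follows that $w=u-s/L>-c_*/N$. Lemma B.1 and (9) now give $R_P\ge2c_*J-1$, which again contradicts (10). Therefore $a+s>s_0$.

**The slowdown.** Every target has $|y_i'-h(\bar\eta)|\ge\Delta$. Lemma A.2, with $r=m^{-1/2}$, gives
$$nC_n'\ge(k-K\sqrt k)(\Delta-Kr)^2,\qquad nC_n\le(1+Kr)\big(kh'(\bar\eta)+mh'(\zeta\bar\eta)\big).$$
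Since $\Delta\ge\underline V$, dividing proves (7). ∎

### B.2 Proof of Theorem 3.1

Take $N=K_0$. The hypothesis $n\ge K\max\{p,\kappa\}$ makes $m$ large and ensures $Np\le n/16$. Since $m\le c\Psi(p)$, the dimension $p$ is also large. We split at $m=c_1p$, where $c_1\le1$ is a constant fixed in the first case.

**Case 1: $m<c_1p$.** As $\rho<\rho^*$, we can fix $\bar\eta$, $\omega$, and $s_0\ge1$ with $\Delta^2>\rho h'(\bar\eta)$. Set $k=K_1m$, with the constant $K_1\ge1$ so large that
$$\frac{K_1\Delta^2}{K_1h'(\bar\eta)+\overline V}>\rho.$$
Then $A$ is a constant, and the last condition in (6) holds for small $c_1$. Since $\kappa=n/m\ge K/c_1$, the conditions $2A^2\le\kappa$ and $k\le n/8$ hold for large $K$. Inequality (7) gives $S_n\ge\rho$ once $m$ is large.

**Case 2: $m\ge c_1p$.** For later use, allow any $N\in[K_0,n/(16p)]$ for which $t:=p/N$ exceeds a large constant. Choose $K_2\ge K_0$ so that the first factor in (7) is at least $1/2$ when $k,m\ge K_2$. Set
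$$\bar\eta=0,\qquad c_2=\min\{c_0/2,\ c_1\underline V/12\},\qquad t'=c_2t/K_2.$$

Choose $s$ feasible for $\Lambda(t')$ with secant slope at least $\Lambda(t')/2$. If $|s|\ge1$, put $\omega s_0=s$. Otherwise $\Lambda(t')\le2\overline V$, and we put $\omega=s_0=1$, which is feasible for large $t$. In both cases, Lemma A.1(a) gives
$$s_0\Delta\le t',\qquad\Delta/s_0\ge c\Lambda(t).\tag{11}$$

Let $k=c_2t/(s_0\Delta)\ge K_2$. Then $k\Delta\le c_2p\le\underline Vm/12$, so $A=1$ and $k\le m/12$. Also $k\Delta(s_0+1)\le c_0t$. Thus (6) holds, and (7) gives
$$S_n\ge\frac{k\Delta^2}{4m\overline V}=\frac{c_2t}{4m\overline V}\cdot\frac{\Delta}{s_0}\ge c\,\frac{\kappa\Psi(p/N)}n.\tag{12}$$

For $N=K_0$, we have $\Psi(p/N)\ge\Psi(p)/K_0^2$. This proves the quantitative claim, since $n\ge\kappa p$ falls in this case. Decreasing the constant in the hypothesis $n\le c\kappa\Psi(p)$ makes (12) at least $\rho$. ∎

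### B.3 Proof of Theorem 3.2

Work on the event of Lemma A.2, and let $\Gamma=\kappa\|y'-\mu\|^2/n$. For a unit vector $a$,
$$\|y'-q\|_a\le\|\mu-q^*\|_a+\|q^*-q\|_a+\|y'-\mu\|_a\le(a^TC_*'a+Kr)^{1/2}+Kr+\sqrt\Gamma.$$
Square this using $(u+w)^2\le(1+\tau)u^2+(1+1/\tau)w^2$, with $\tau$ a small constant. Divide by $a^TC_na\ge(1-Kr)a^TC_*a$ and apply (1). For small $r$, we obtain
$$S_n\le1-c+K\,\frac\kappa n\|y'-\mu\|^2.\tag{13}$$
Lemma A.3 completes the proof. ∎

### B.4 Proof of Theorem 3.3

Let $\mathcal F$ be generated by $X$ and $X^Ty$. Jensen's inequality, applied to each coordinate, gives
$$Q(\tilde y-q^*)\preceq\mathbb E[Q(y-q^*)\mid\mathcal F].$$
Conditional expectation is a contraction in $L^2$. By Lemma A.2, the right side is therefore likely within $Kr$ of $C_*$. The same lemma, the triangle inequality, and (1) then give $Q(\tilde y-q)\preceq(1+Kr)C_n$.

In the Gaussian family, let $P$ be the orthogonal projection onto the column space of $X$. Then $y'$ is $\mathcal F$-measurable and $y-y'=(I-P)\varepsilon$. Given $X$, this residual is centered and independent of $X^Ty$. Hence $\tilde y=y'$. ∎

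## C Deferred proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

Use Case 2 of Appendix B.2 with $c_1=1$ and $N=n/(16p)$, so that $t=16p^2/n$. Write $c_3$ for the small constant in the hypothesis. Then
$$\Psi(t)\ge\frac{n}{c_3\kappa}\ge\frac p{c_3}.$$
For small $c_3$, this makes $t$ large, and hence also $m\ge p\ge t$. Inequality (12) gives the claimed slowdown.

It remains to check balance. Let $\|\theta\|_*^2=\mathbb E(x^T\theta)^2$, so that the leverage of $x$ is $\sup_{\theta\ne0}(x^T\theta)^2/\|\theta\|_*^2$. The leverage of an atom is at most the reciprocal of its probability. This gives the bound $32p$ for ballast, control, and pair samples.

For $\theta=(\theta_1,\theta_2,\theta_3,\alpha)$, those three types give
$$\|\theta\|_*^2\ge\frac{\theta_1^2}\kappa+\frac{\theta_2^2+(\theta_2-\theta_3/L)^2}{32}+\frac{\|\alpha\|^2}{16p}.$$
So anchors have leverage at most $16p/n^6$, and targets have leverage at most $(\sqrt\kappa+12L)^2$.

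We have $\kappa\le n/p=16p/t\le p$. By (11), $s_0^2\le Kt^2/\Psi(t)$, and hence
$$L^2\le KN^2s_0^2\le\frac{Kp^2}{\Psi(t)}\le Kc_3p.$$
Here $K$ does not depend on $c_3$. For small $c_3$, the target leverage is therefore at most $4p$. ∎

### C.2 Proof of Theorem 4.1(ii)

Normalize $\mathbb E[xx^T]=I$, which does not change the teacher's predictions. Since $\|x\|^2\le32p$, the matrix Chernoff bound (Tropp, 2015) gives $X^TX\succeq nI/2$ with probability at least $1-pe^{-cn/p}$. Condition on such a design, and define the linearized error
$$z=XG^{-1}X^T\varepsilon,\qquad G=\sum_ih'(\eta_i)x_ix_i^T.$$
Each coefficient $x_i^TG^{-1}x_j$ is at most $Kp/n$ in absolute value, and $\operatorname{Var}(z_i)=x_i^TG^{-1}x_i\le Kp/n$. Thus $\mathbb Ez_i^4\le Kp^2/n^2$.

The hypothesis makes $n/p$ a large multiple of $\log n$. By the Markov and Bernstein inequalities, for any small constant $c_4\le1/2$ it is likely that
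$$\sum_iz_i^2\le Kp,\qquad\sum_iz_i^4\le Kp^2/n,\qquad\|z\|_\infty\le c_4.$$

Set $u_i=\eta_i+z_i$ and $\bar y_i=\mu_i+h'(\eta_i)z_i$. Then $X^T\bar y=X^Ty=X^Ty'$. The remainders $e_i=\bar y_i-h(u_i)$ satisfy $|e_i|\le Kz_i^2\le\underline V/4$ for small $c_4$.

The vector $s=X\hat\theta-u$ lies in the column space of $X$, so $\langle y',s\rangle=\langle\bar y,s\rangle$. Consequently,
$$\sum_i\mathrm{KL}(x_i^T\hat\theta\,\|\,u_i)=\sum_i\Big(e_is_i-\big[b(u_i+s_i)-b(u_i)-h(u_i)s_i\big]\Big).$$
The $i$th term on the right is concave in $s_i$ and vanishes at zero. On $[-1/2,1/2]$ it is at most $e_is_i-\underline Vs_i^2/2$, which is nonpositive at both endpoints. So the term is at most $e_i^2/(2\underline V)$ on all of $\mathbb R$, and the sum is at most $Kp^2/n$.

Lemma A.1 now gives $\|y'-h(u)\|^2\le K(1+\Psi(p^2/n))$. We also have $\|h(u)-\mu\|^2\le\overline V^2\|z\|^2\le Kp$. Substituting these two bounds into (13) proves the theorem. ∎
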